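# A sharp mesh-independent rate for an interior penalty method for non-degenerate complementarity problems with derivative constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the rate of convergence of the interior penalty method of Wang and Zhang when the constraints involve derivatives of the solution. We treat monotone difference schemes on a torus or a cube, in any dimension, for uniformly elliptic and parabolic problems with constant principal coefficients. Assuming strict feasibility, bounded second differences and a non-degeneracy condition, we prove that the maximum-norm error is $\mathcal O(\mu^{2/3}+h^2+\tau)$, where $\mu$ is the penalty parameter and $h$, $\tau$ are the mesh sizes. Any number of constraints is allowed, and no regularity of the free boundary is needed. For one constraint we obtain the rate for every convex barrier. For a one-dimensional periodic model problem, a matching lower bound holds whenever the constraint is active.

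**Keywords** Linear complementarity problem · gradient constraint · singular stochastic control · interior penalty method · rate of convergence.

## 1 Introduction

If a diffusion can be displaced instantaneously at a proportional cost, as in trading with transaction costs, its value function solves a problem of the form

$$Lu\le f,\qquad L_ju\le g_j\quad(1\le j\le m),\qquad (Lu-f)\prod_j(L_ju-g_j)=0. \tag{1}$$

Here $L$ is of second order and the $L_j$ are of first order. A typical example has $L=-\Delta+r$ and $L_j=\pm\partial/\partial\xi_i$. A monotone discretization of (1) leads to the following problem.

**Problem 1** Find $x^*\in\mathbb R^n$ such that $\max\{Ax^*-f,\,C_1x^*-g_1,\dots,C_mx^*-g_m\}=0$.

Operations on vectors are componentwise, and scalars are identified with constant vectors. We assume throughout:

**A1.** $A$ and the $C_j$ have non-positive off-diagonal entries and non-negative row sums, and $A$ is non-singular.

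**A2.** There are $x^0\in\mathbb R^n$ and $\gamma>0$ such that $f-Ax^0\ge\gamma$ and $g_j-C_jx^0\ge\gamma$ for all $j$.

For $m=1$, Problem 1 is the linear complementarity problem of Wang and Zhang [11]. Following earlier work on American options [8,13], they approximate it by

$$Ax_\mu+\mu\sum_j\varphi(g_j-C_jx_\mu)=f,\qquad C_jx_\mu<g_j, \tag{2}$$

with $\varphi(t)=1/t$, which comes from the logarithmic barrier. Note that (2) has no solution unless A2 holds. Wang and Zhang bound the Euclidean error by $\sqrt{n\mu/a_1}$ when $C_1^\top A$ is positive definite with constant $a_1$. They suggest that this hypothesis is unnecessary and that the exponent $1/2$ may not be sharp. In their test with a derivative constraint they observe first-order convergence.

Exterior penalties for derivative constraints have been studied both analytically [3,6] and numerically [5,10]; see [12] for general HJB equations. For interior penalties with such constraints we know of no mesh-independent rate better than $1/2$. There are two difficulties. The linearized penalty is an unbounded drift, rather than a zero-order term as in an obstacle problem. Also, little is known about the free boundary in several dimensions, particularly where constraints meet (see [2]).

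We show that the correct exponent is $2/3$. Under the structural, regularity and non-degeneracy assumptions A3–A5 of Section 3,

$$\|x^*-x_\mu\|_\infty\le M(\mu^{2/3}+h^2+\tau),$$

with $M$ independent of the mesh. When $m=1$ the same holds for any convex barrier $\varphi$, with $\mu^{2/3}$ replaced by $\ell_\mu^2$, where $\ell_\mu\in(0,1)$ is defined by

$$\ell_\mu^2=\mu\int_{\ell_\mu}^1\varphi(t^2)\,dt. \tag{3}$$

These rates are not caused by exceptional data. For the discretization of $\max\{-u''+ru-f,\,u'-g\}=0$ on a circle, they cannot be improved for any data that make the constraint active.

The main step bounds the time that the underlying Markov chain spends near the active set. We use a discrete form of Evans' adjoint method [4] and Krylov's idea of averaging translated solutions [7]. The bound is an analogue of Caffarelli's estimate for the measure of a neighbourhood of the free boundary in the obstacle problem [1]. Boundary layers of cube-root width were found formally, for a different regularization, in [9].

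Section 2 treats (2) under A1 and A2 alone. Section 3 describes the difference schemes and prepares the estimates. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2 The interior method

A *barrier* is a positive, decreasing, convex $C^1$ function $\varphi$ on $(0,\infty)$ with $\varphi(0+)=\infty$. We always take $\mu$ so small that $m\mu\varphi(\gamma/2)\le\gamma/2$. A vector $v$ is *feasible* if $Av\le f$ and $C_jv\le g_j$ for all $j$.

For a solution $x_\mu$ of (2), put

$$\beta_j=-\mu\varphi'(g_j-C_jx_\mu),\qquad \beta=\sum_j\beta_j,\qquad J=A+\sum_j\operatorname{diag}(\beta_j)C_j .$$

Thus $J$ is the Jacobian of (2). Since $\varphi$ lies above its tangents, every vector $v$ and all positive vectors $b_j$ satisfy

$$J(v-x_\mu)+(f-Av)+\sum_j\beta_j(g_j-C_jv-b_j)\le\mu\sum_j\varphi(b_j). \tag{4}$$

**Lemma 1** *Problem 1 has a unique solution, which is the greatest feasible vector. Equation (2) has a unique solution, which is the greatest element of*

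$$\mathcal F_\mu=\Big\{v:\ C_jv<g_j\ \text{for all } j,\ \ Av+\mu\sum_j\varphi(g_j-C_jv)\le f\Big\}.$$

*Moreover, $x^0\le x_\mu\le x^*$, $J^{-1}\ge0$ and*

$$J^{-1}(1+\beta)\le 2(x^*-x^0)/\gamma. \tag{5}$$

*Proof* The feasible set and $\mathcal F_\mu$ contain $x^0$, are closed, and are bounded above by $A^{-1}f$. By A1 they are stable under componentwise maxima, so each has a greatest element. These elements solve Problem 1 and (2) respectively, since otherwise one component could be increased.

Let $x$ solve Problem 1 and let $v$ be strictly feasible. A non-negative maximum of $v-x$ contradicts A1 in the row that is active for $x$ at that index. Hence $v<x$. By A2, strictly feasible vectors are dense in the feasible set, so $x$ is its greatest element.

Suppose $Jv=0$ and $\max v>0$. On the set $I$ of maximizing indices we have $Av\ge0$ and $C_jv\ge0$, and so $Av=0$ there. The rows of $A$ indexed by $I$ then sum to zero and vanish outside $I$, which makes $A$ singular. Therefore $J$ is a non-singular M-matrix.

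For $v\in\mathcal F_\mu$, (4) with $b_j=g_j-C_jv$ gives $v\le x_\mu$, which proves uniqueness. Finally, (4) with $v=x^0$ and $b_j=\gamma/2$ gives (5). ∎

An elementary consequence is that the rate $1/2$ needs no positive definiteness.

**Theorem 1** *Under A1 and A2, for $\varphi(t)=1/t$,*

$$0\le x^*-x_\mu\le\gamma^{-1}\sqrt{m\mu}\,(x^*-x^0).$$

*Proof* Let $\theta=\sqrt{m\mu}/\gamma$. All slacks of $(1-\theta)x^*+\theta x^0$ are at least $\sqrt{m\mu}$, so this vector belongs to $\mathcal F_\mu$. ∎

## 3 Difference schemes and averaged slacks

Let $\Omega$ be the torus $\mathbb R^d/\mathbb Z^d$ or the cube $(0,1)^d$. Let $1/h$ be an integer and $\Omega_h=\Omega\cap h\mathbb Z^d$. Let $Z\subset\{-1,0,1\}^d\setminus\{0\}$ be symmetric and contain the coordinate vectors $e_i$. Put

$$\delta_zv(\xi)=\frac{v(\xi+hz)-v(\xi)}h,\qquad \Delta_z=\frac{\delta_z+\delta_{-z}}h,\qquad \delta_tv(t)=\frac{v(t)-v(t-\tau)}\tau .$$

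In the time-dependent case the *nodes* are the pairs $(t,\xi)$ with $\xi\in\Omega_h$, $t\in\{\tau,2\tau,\dots\}$ and $t\le1$. In the stationary case they are the points of $\Omega_h$, and we set $\tau=0$ and $\delta_t=0$. We consider

$$A=\delta_t-\sum_{z\in Z}a_z\Delta_z-\sum_{z\in Z}\alpha_z(\xi)\delta_z+\alpha_0(\xi),\qquad C_j=-\sum_{z\in Z}c_{jz}\delta_z+c_{j0}(\xi). \tag{6}$$

With zero initial and boundary values these operators define the matrices of Problem 1. Let $D$ be the distance to $\partial\Omega$, with $D=1$ on the torus. The constant $K\ge1$ below is independent of the mesh.

**A3.** The $a_z\in[1/K,K]$ and $c_{jz}\in[0,K]$ are constants. The functions $\alpha_z,\alpha_0,c_{j0}$ are non-negative. They and $f,g_j$ are defined on the whole space, are periodic in $\xi$ in the case of the torus, and have derivatives of orders $0$ to $3$ bounded by $K$. A2 holds with $\gamma\ge1/K$ and $|x^0|\le KD$. In the time-dependent case $g_j\ge0$ at $t=0$, and in the stationary periodic case $\alpha_0\ge1/K$.

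A1 then holds. We extend $x^*$ to $h\mathbb Z^d$ by periodicity or odd reflection, and define there

$$s^*=f-Ax^*,\qquad w_j^*=g_j-C_jx^*,\qquad k_j=C_jf-Ag_j+(AC_j-C_jA)x^* .$$

These functions are related by

$$Aw_j^*=C_js^*-k_j. \tag{7}$$

**A4.** The functions $x^*$, $\delta_tx^*$, $\delta_zx^*$ and $\delta_y\delta_zx^*$, for $y,z\in Z$, are bounded by $K$.

**A5.** $|k_j|+s^*+w_j^*\ge1/K$ at all nodes, for every $j$.

By (7), $k_j$ vanishes in any region where both slacks vanish. Thus A5 is a substitute for strict complementarity that can hold uniformly in the mesh. For constant coefficients, $k_j=C_jf-Ag_j$ depends only on the data. For $C_j=I$, A5 is the familiar condition that $f-Ag_j$ does not vanish on the free boundary.

From now on, $M$ and the constants in $\mathcal O(\cdot)$ depend only on $d$, $m$ and $K$ unless stated otherwise.

**Lemma 2** *On the torus with constant coefficients, A3 implies A4 with a larger $K$.*

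*Proof* We have $x^0\le x^*\le A^{-1}f\le M$. If $Av\le f+\epsilon$ and $C_jv\le g_j+\epsilon$, then $(\gamma v+\epsilon x^0)/(\gamma+\epsilon)$ is feasible, and hence

$$v\le x^*+M\epsilon. \tag{8}$$

Apply this to $x^*(\cdot+y)$, to $\frac12(x^*(\cdot+y)+x^*(\cdot-y))$ and to $x^*(t-\tau)-K\tau$, with $\epsilon=M|y|$, $M|y|^2$ and $M\tau$ respectively. We obtain $|\delta_zx^*|\le M$ and $\Delta_zx^*\le M$ for all $z\in\{-1,0,1\}^d$, and $\delta_tx^*\ge-M$. The inequality $Ax^*\le f$ now bounds $\delta_tx^*$ and $\Delta_zx^*$, $z\in Z$, from both sides.

Let $v=\delta_{e_1}\delta_{e_2}x^*$. Then

$$v(\xi)+v(\xi-he_1-he_2)=(\Delta_{e_1+e_2}-\Delta_{e_1}-\Delta_{e_2})x^*(\xi)\le M .$$

Also $v(\xi)-v(\xi-he_1)=h\delta_{e_2}\Delta_{e_1}x^*(\xi)=\mathcal O(1)$, and likewise in the direction $e_2$. Hence $v\le M$. Replacing $e_2$ by $-e_2$ gives $v\ge-M$. The same applies to every pair of coordinates, and each $\delta_z$ is a sum of shifted coordinate differences. ∎

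In the rest of this section and in Section 4 we assume A3 and A4. Since the principal coefficients are constant, $AC_j-C_jA$ is a spatial difference operator of order at most one with Lipschitz coefficients. Therefore $s^*$ is bounded, and $w_j^*$ and $k_j$ are bounded and Lipschitz in $\xi$.

Fix a node $i_0$ and define the positive linear functional

$$\langle v\rangle=(J^{-1}v)_{i_0}.$$

Let $\mathcal L=A+\sum_j\beta_jC_j$. We apply $\mathcal L$ at the nodes to lattice functions with arbitrary initial and boundary values. Put

$$\mathcal Gv=(\mathcal L1)v-\mathcal Lv=\sum q\,(v'-v),\qquad \Gamma(v)=\sum q\,(v'-v)^2 .$$

The sums run over the neighbours of a node, and $v'$ is the value at a neighbour. A spatial neighbour $\xi+hz$ has weight $1/(Kh^2)\le q\le M(h^{-2}+\beta/h)$. The neighbour at time $t-\tau$, if present, has weight $1/\tau$. The product rule is

$$\mathcal G(uv)=u\,\mathcal Gv+v\,\mathcal Gu+\sum q\,(u'-u)(v'-v). \tag{9}$$

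We write $1_S$ for the indicator of $S$. The number $\langle1_S\rangle$ is the expected discounted time spent in $S$ by the chain with generator $\mathcal G$.

**Lemma 3** *We have $\langle1+\beta\rangle\le M$ and*

$$|\langle\mathcal Lv\rangle|\le2\|v\|_\infty,\qquad|\langle\mathcal Gv\rangle|\le4\|v\|_\infty. \tag{10}$$

*On the cube, for $\rho\ge h$,*

$$\langle(1+\beta)1_{D\le\rho}\rangle\le M\rho,\qquad\langle1_{D\le\rho}\rangle\le M\rho^2. \tag{11}$$

*Proof* By (5), A3 and A4, $J^{-1}(1+\beta)\le MD$. Write $\mathcal Lv=Jv-Pv_\partial$, where $v_\partial$ collects the initial and boundary values. Then $P\ge0$ and $P1\le J1$, which gives the first bound in (10). The second follows because $\mathcal L1\ge0$.

The vector $v=J^{-1}((1+\beta)1_{D\le\rho})$ is at most $M\rho$ where $D\le\rho$, and $Jv=0$ elsewhere. The maximum principle gives $v\le M\rho$ everywhere. Finally, $\Psi=\max\{2\rho-\xi_1,0\}^2$ is bounded by $4\rho^2$ on $\bar\Omega$, and

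$$\mathcal G\Psi\ge K^{-1}1_{\xi_1\le\rho}-M\rho(1+\beta)1_{\xi_1\le3\rho}.$$

Apply (10), and treat the other faces in the same way. ∎

We next average the slacks at a scale $\ell$ with $\max\{h,\sqrt\tau\}\le\ell\le1$. Let $\omega=\omega_\ell$ be the probability distribution on $h\mathbb Z^d$ proportional to $(1+|y|^2/\ell^2)^{-(d+4)/2}$. It is even, its second moment is $\mathcal O(\ell^2)$, and its differences of order $i\le3$ are bounded by $M\ell^{-i}\omega$. Convolutions are taken in space only.

On the cube, put $E=\min\{1,\operatorname{dist}(\cdot,\Omega_h)\}$ and $\varepsilon=(1+D/\ell)^{-3}$. On the torus, put $E=\varepsilon=0$. Since $w_j^*$ is bounded, Lipschitz and non-negative on $\Omega_h$, we can fix $M_0$ such that $w_j^*+M_0E\ge|w_j^*|$ everywhere. Define

$$\bar s=\omega*|s^*|,\qquad w_j=\omega*(w_j^*+M_0E)+\ell^2,$$

$$R=\Big\langle\bar s+\sum_j\beta_jw_j\Big\rangle,\qquad\Lambda=1+R/\ell^2,$$

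$$B=1+\beta+\ell^{-2}\Big(\bar s+\sum_j\beta_jw_j+\varepsilon+\ell\beta\varepsilon\Big).$$

For a fixed $j$ we abbreviate $w=w_j$, $k=k_j$, $p=(\delta_zw)_{z\in Z}$ and $|p|=\max_z|p_z|$. On the whole lattice,

$$\ell^2\le w\le M,\qquad|p|\le M\min\{1,w/\ell\}. \tag{12}$$

**Lemma 4** *We have $\langle B\rangle\le M\Lambda$ and*

$$\Big\langle s^*+\sum_j\beta_jw_j^*\Big\rangle=R+\mathcal O(\ell^2). \tag{13}$$

*At every node, $|w-w_j^*|\le M\ell$ and*

$$|Aw+k|\le M\ell B,\qquad|\mathcal Gw-k|\le M(\ell B+w+\beta|p|),\qquad|\mathcal Gp_z|\le MB. \tag{14}$$

*Proof* Summing (11) over dyadic layers gives $\langle\varepsilon+\ell\beta\varepsilon\rangle\le M\ell^2$, and so $\langle B\rangle\le M\Lambda$. On the cube, $\sum_{|y|\ge D}\omega(y)(1+|y|/\ell)\le M\varepsilon$. Hence, at the nodes,

$$\bar s=\omega*s^*+\mathcal O(\varepsilon),\qquad\omega*E=\mathcal O(\ell\varepsilon). \tag{15}$$

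In particular $|w-w_j^*|\le M\ell$.

For a kernel $\omega'$, the commutator $A(\omega'*v)-\omega'*Av$ consists of terms

$$\sum_y\omega'(y)\,[\alpha(\xi)-\alpha(\xi-y)]\,\tilde v(\xi-y), \tag{16}$$

where $\pm\alpha$ is a variable coefficient and $\tilde v$ is $v$ or a first difference of $v$. The same is true for $C_j$.

Take $\omega'=\omega$ and $v=x^*$. Then $\tilde v$ is Lipschitz and the part of (16) linear in $y$ cancels, so (16) is $\mathcal O(\ell^2)$. Therefore $\psi=\omega*x^*-x^*$ satisfies

$$\mathcal L\psi=s^*-\omega*s^*+\sum_j\beta_j(w_j^*-\omega*w_j^*)+\mathcal O(\ell^2(1+\beta)).$$

By A4, $|\psi|\le M\ell^2$. Now (10) and (15) give (13).

For $v=w_j^*$, (16) is $\mathcal O(\ell)$ if $\omega'=\omega$ and $\mathcal O(1)$ if $\omega'=\delta_z\omega$. Insert (7) and move the differences from $s^*$ onto the kernel. Using (15) and the Lipschitz bound for $k$, we find

$$Aw=-k+\mathcal O\big(\ell+(\bar s+\varepsilon)/\ell\big),\qquad Ap_z=\mathcal O\big(1+(\bar s+\varepsilon)/\ell^2\big).$$

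The function $C_iw_j^*-C_jw_i^*=C_ig_j-C_jg_i-(C_iC_j-C_jC_i)x^*$ is Lipschitz. The same argument therefore gives

$$C_ip_z=\mathcal O(1+w_i/\ell^2+\varepsilon/\ell).$$

These estimates imply (14), since $\mathcal Gw=\alpha_0w-Aw+\sum_{i,z}\beta_ic_{iz}p_z$ and $0\le\mathcal L1\le M(1+\beta)$. ∎

## 4 Convergence

We first bound, one scale at a time, the time spent where $w$ and $p$ are small but $k$ is not. Fix a smooth function $\eta_0:\mathbb R^Z\to[0,1]$ that equals $1$ for $|V|\le1$ and $0$ for $|V|\ge2$. For $0<\lambda\le1$ put

$$\eta_\rho=\eta_0(p/\rho),\qquad\zeta_\rho=\exp(-\lambda w/\rho^2).$$

**Lemma 5** *For every $\rho\ge\ell$,*

$$\langle k^2\eta_\rho^2\zeta_\rho\rangle\le M\Lambda\rho/\lambda+M\lambda\langle\eta_{2\rho}^2\zeta_{2\rho}\rangle. \tag{17}$$

*Proof* The left side is bounded, so we may assume $\rho\le1$. Write $\eta=\eta_\rho$, $\zeta=\zeta_\rho$, $\theta=\lambda/\rho^2$, $V=p/\rho$ and $S=\{|p|\le2\rho\}$.

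*Step 1.* For $F\in C^2(\mathbb R^Z)$ let

$$Q_F=\mathcal G(F(V))-\nabla F(V)\cdot\mathcal GV=\sum q\,[F(V')-F(V)-\nabla F(V)\cdot(V'-V)].$$

Each summand is non-negative if $F$ is convex. The convex function $\Phi(V)=\sum_z(1+V_z^2)^{1/2}$ has bounded gradient. Hence (10), (12) and (14) give $\langle Q_\Phi\rangle\le M\Lambda/\rho$.

The functions $M\Phi\pm\eta_0$ and $M\Phi\pm\eta_0^2$ are convex for large $M$, so $|Q_{\eta_0}|+|Q_{\eta_0^2}|\le MQ_\Phi$. Since $\Gamma(\eta)=\mathcal G(\eta^2)-2\eta\,\mathcal G\eta$, it follows that

$$\langle|\mathcal G(\eta^2)|+\Gamma(\eta)\rangle\le M\Lambda/\rho. \tag{18}$$

At a node of $S$, both $p_z(\xi)$ and $p_z(\xi-hz)=-p_{-z}(\xi)$ lie in $[-2\rho,2\rho]$, and their difference is $h\Delta_zw$. Thus $(\Delta_zw)^2\le M\rho^2Q_\Phi$ on $S$. With $H=\sum_z(\Delta_zw)^2+\rho B$ we obtain

$$\langle H1_S\rangle\le M\Lambda\rho. \tag{19}$$

*Step 2.* On $S$, (14) and (6) give $|\mathcal Gw-k|\le M(H+w)$ and $|\delta_tw|\le M(1+H)$. We claim that, on $S$,

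$$|\mathcal G\zeta+\theta\zeta\,\mathcal Gw|+\Gamma(\zeta)\le M\theta(\lambda\zeta+H). \tag{20}$$

For spatial neighbours, $\theta|w'-w|\le2\theta h\rho\le2$. By Taylor's formula they contribute at most

$$M\zeta(h^{-2}+\beta/h)\theta^2h^2\rho^2=M\theta\lambda\zeta(1+h\beta)\le M\theta(\lambda\zeta+H).$$

For the time neighbour, $w'-w=-\tau\delta_tw$ and $\tau\le\rho^2$. If $H\le1$, then $\theta|w'-w|\le M$, and the contribution is at most $M\zeta\theta^2\tau\le M\theta\lambda\zeta$. If $H>1$, we use that $e^{-\theta w}$ is $\theta$-Lipschitz and lies in $[0,1]$ for $w\ge0$. The contribution is then at most $3\theta|\delta_tw|\le M\theta H$. This proves (20). As $\theta w\zeta\le1$, we conclude that

$$|\mathcal G\zeta+\theta k\zeta|+\Gamma(\zeta)\le M(\theta\lambda\zeta+\theta H+1)\quad\text{on }S. \tag{21}$$

*Step 3.* Let $\hat k=\omega_\rho*k$. Then $|\hat k-k|\le M\rho$, $|\delta_z\hat k|\le M$ and $|\Delta_z\hat k|\le M/\rho$. Also $\delta_tk=\mathcal O(1)+(AC_j-C_jA)\delta_tx^*$, so summation by parts and A4 give $|\delta_t\hat k|\le M/\rho$. Hence $|\mathcal G\hat k|+\Gamma(\hat k)\le M(1+\beta)/\rho$. By (9) and (18), the function $\chi=\hat k\eta^2$ satisfies

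$$\langle|\mathcal G\chi|+\Gamma(\chi)\rangle\le M\Lambda/\rho. \tag{22}$$

Apply (9) to $\chi\zeta$. On $S$ the cross term is at most $\Gamma(\chi)+\Gamma(\zeta)$ in absolute value. Outside $S$ we have $\eta=0$, so $|\chi'-\chi|\le M(\eta'-\eta)^2$ and the cross term is $\mathcal O(\Gamma(\eta))$. Using (21) and $\theta\rho\le1/\rho$, we get

$$|\mathcal G(\chi\zeta)+\theta k^2\eta^2\zeta|\le M\big[\theta(\lambda\zeta+H)1_S+\rho^{-1}+|\mathcal G\chi|+\Gamma(\chi)+\Gamma(\eta)\big].$$

Now (10), (18), (19) and (22) yield

$$\theta\langle k^2\eta^2\zeta\rangle\le M\Lambda/\rho+M\theta\lambda\langle\zeta1_S\rangle .$$

Since $\zeta1_S\le\eta_{2\rho}^2\zeta_{2\rho}$, this proves (17). ∎

Summing over the scales gives our central estimate.

**Theorem 2** *Let A3 and A4 hold, and let $0<\kappa\le1$ and $\ell\le\sigma\le1$. Suppose that $\sigma=\ell$ or $m=1$. With $N=\{|k|<\kappa,\ w<\kappa\}$, we have*

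$$\Big\langle\frac1{w+\sigma^2}\Big\rangle\le\frac{M\Lambda}{\kappa^4\sigma}+\frac M{\sigma^2}\langle1_N\rangle. \tag{23}$$

*Proof* Put $\hat w=w+\sigma^2$ and $W=\sum_\rho\rho^{-2}\eta_\rho^2\zeta_\rho$, where $\rho$ runs over $\sigma,2\sigma,4\sigma,\dots$. Then

$$\frac1{M(\hat w+|p|^2)}\le W\le M\min\Big\{\frac1{\sigma^2},\frac1{\lambda w}\Big\}.$$

For the lower bound, keep only the first term with $\rho^2\ge\hat w+|p|^2$. Summing (17) gives

$$\langle k^2W\rangle\le M\Lambda/(\lambda\sigma)+M_1\lambda\langle W\rangle$$

for some $M_1\ge1$. Choose $\lambda=\kappa^2/(2M_1)$ and use $\kappa^2\le k^2+\kappa^21_{|k|<\kappa}$. We obtain

$$\langle W\rangle\le M\Lambda/(\kappa^4\sigma)+2\langle W1_{|k|<\kappa}\rangle .$$

Where $w\ge\kappa$ we have $W\le M\kappa^{-3}$. Consequently $\langle(\hat w+|p|^2)^{-1}\rangle$ is bounded by the right side of (23).

It remains to treat the nodes where $|p|^2$ is much larger than $\hat w$. With $u=(w'-w)/\hat w>-1$, define

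$$U=\frac{\mathcal Gw}{\hat w}-\mathcal G\ln\hat w=\sum q\,[u-\ln(1+u)]\ge\frac14\sum q\min\{u^2,|u|\}.$$

By (12), $\beta|p|/\hat w\le M\beta/\ell$. If $m=1$, we also have $\beta|p|\le M\beta w/\ell\le M\ell B$. In either case of the theorem, therefore, $\beta|p|/\hat w\le MB/\sigma$. Since $|\ln\hat w|\le M/\sigma$, (10) and (14) give

$$\langle U\rangle\le M\langle1/\hat w\rangle+M\Lambda/\sigma .$$

Let $Y\ge1$. If $|p_z|\ge Y\sqrt{\hat w}$ for some $z$, then the neighbour $\xi+hz$ alone gives $U\ge Y/(M\hat w)$, because $h\le\sqrt{\hat w}$. Hence

$$\Big\langle\frac1{\hat w}\Big\rangle\le\frac MY\Big(\Big\langle\frac1{\hat w}\Big\rangle+\frac\Lambda\sigma\Big)+(1+Y^2)\Big\langle\frac1{\hat w+|p|^2}\Big\rangle .$$

Taking $Y=2M$ proves (23). ∎

We can now prove the main result.

**Theorem 3** *Let A3–A5 hold. If $\varphi(t)=1/t$, then for any number of constraints*

$$0\le x^*-x_\mu\le M(\mu^{2/3}+h^2+\tau). \tag{24}$$

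*If $m=1$, then for every barrier, with $\ell_\mu$ given by (3),*

$$0\le x^*-x_\mu\le M(\ell_\mu^2+h^2+\tau). \tag{25}$$

*Proof* Apply $\langle\cdot\rangle$ to (4) with $v=x^*$ and $b_j=w_j/2$. By (13),

$$(x^*-x_\mu)_{i_0}+\frac R2\le M\ell^2+\mu\sum_j\langle\varphi(w_j/2)\rangle. \tag{26}$$

We shall bound the error by $M\ell^2$ for a suitable $\ell$. Since $x^*-x_\mu\le x^*-x^0\le M$, we may assume that this $\ell$ is small.

Take $\kappa=1/(4K)$. By A5 and $|w-w_j^*|\le M\ell$, we have $s^*\ge\kappa$ on $N$. Thus (13) gives $\langle1_N\rangle\le M\ell^2\Lambda$, and (23) becomes

$$\langle(w+\sigma^2)^{-1}\rangle\le M\Lambda/\sigma. \tag{27}$$

For $\varphi(t)=1/t$ we use (27) with $\sigma=\ell$. As $w\ge\ell^2$, the last term of (26) is at most $M\mu\ell^{-3}(\ell^2+R)$. Choose $\ell=M_2\max\{\mu^{1/3},h,\sqrt\tau\}$ with $M_2$ so large that $M\mu\ell^{-3}\le1/2$. The term in $R$ is absorbed on the left. Since $i_0$ is arbitrary, (24) follows.

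If $m=1$, (27) gives $\langle1_{w\le4\sigma^2}\rangle\le M\Lambda\sigma$ for $\ell\le\sigma\le1$. Split the nodes according to the dyadic size of $w$. The monotonicity of $\varphi$ yields

$$\langle\varphi(w/2)\rangle\le M\Lambda\sum_{\sigma=2^i\ell\le1,\ i\ge0}\sigma\varphi(\sigma^2/2)\le M\Lambda\int_{\ell/4}^1\varphi(t^2)\,dt .$$

For $\ell\ge4\ell_\mu$, the last term of (26) is therefore at most $M\ell_\mu^2(1+R/\ell^2)$. Choosing $\ell=M_2\max\{\ell_\mu,h,\sqrt\tau\}$ with $M_2$ large proves (25). ∎

Assumption A5 refers to the solution. A condition on the data alone already excludes the exponent $1/2$.

**Theorem 4** *Let A3 and A4 hold and $\varphi(t)=1/t$. Let the coefficients be fixed constants, and let $f,g_j$ be fixed $C^\infty$ functions. Denote by $L,L_j$ the differential operators approximated by (6). Suppose that, for each $j$, there is no point of the closed domain at which $k_j^0=L_jf-Lg_j$ vanishes together with all its spatial derivatives. Then there are $\vartheta>1/2$ and $M$, depending on the data but not on the mesh, such that*

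$$\|x^*-x_\mu\|_\infty\le M(\mu^\vartheta+h^2+\tau).$$

*Proof* Let $F$ be smooth and let $\epsilon\ge h$ be small. Apply (10) to $(\epsilon^2+F^2)^{1/2}$ and use $|\mathcal GF|\le M(1+\beta)$. As in Step 1 of Lemma 5, convexity gives $\langle1_{|F|\le\epsilon}\sum_z(\delta_zF)^2\rangle\le M\epsilon$. Hence

$$\langle1_{|F|\le\epsilon,\ |\nabla F|>\epsilon^{1/3}}\rangle\le M\epsilon^{1/3}. \tag{28}$$

By compactness there is $I\ge1$ such that the spatial derivatives of $k_j^0$ of orders $0$ to $I$ have no common zero. Let $\ell$ be small, $\kappa=\ell^{1/5}$ and $\epsilon_i=(2\kappa)^{3^{-i}}$. Since $k_j=k_j^0+\mathcal O(\ell)$, we have $|k_j^0|\le\epsilon_0$ on $N$.

At each node of $N$ there is a least $i\in\{1,\dots,I\}$ such that some derivative of order $i$ exceeds $\epsilon_i$ in modulus. Applying (28) to the derivatives of order $i-1$ gives $\langle1_N\rangle\le M\ell^\nu$ with $\nu=3^{-I}/5$. Thus (23) yields $\langle1/w_j\rangle\le M\Lambda\ell^{\nu-2}$.

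Inequality (26) does not use A5. Taking $\ell=M_2\max\{\mu^{1/(4-\nu)},h,\sqrt\tau\}$ in it proves the claim with $\vartheta=2/(4-\nu)$. ∎

By Lemma 2, on the torus Theorem 4 needs no hypothesis on the solution. In the stationary case it covers all real-analytic data satisfying A3 for which no $k_j^0$ vanishes identically.

## 5 Sharpness and examples

Consider the stationary model problem

$$d=m=1,\qquad A=-\Delta_1+r,\qquad C=-\delta_{-1}, \tag{29}$$

where $r\ge0$ is constant. We drop the index $j$.

**Theorem 5** *Let A3 and A4 hold for (29). Suppose that $w^*(\xi_0)=0$ at a node $\xi_0$, that $w^*>0$ at the nodes of $[\xi_0-2\kappa,\xi_0)$, and that $[\xi_0-2\kappa,\xi_0+h]\subset\Omega$. Then, for every barrier,*

$$\|x^*-x_\mu\|_\infty+h^2\ge\ell_\mu^2/M, \tag{30}$$

*where $M$ depends only on $K$ and $\kappa>0$. On the circle, (30) holds under A3 alone whenever $w^*$ vanishes at some node.*

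*Proof* Translate $\xi_0$ to $0$. We may assume $h\le\kappa/2$. Put

$$u=x^*-x_\mu,\qquad\mathcal E=\|u\|_\infty,\qquad w_\mu=g-Cx_\mu,\qquad v=Cu=w_\mu-w^* .$$

On $[-2\kappa,0)$ we have $s^*=0$, so $Au=\mu\varphi(w_\mu)$. Summation gives

$$v(\xi)=v(0)+h\sum_{\xi\le\xi'<0}\big(\mu\varphi(w_\mu)-ru\big)(\xi'),\qquad v(0)=w_\mu(0)>0 .$$

The sum of $hv$ over the nodes of $[-2\kappa,-\kappa]$ telescopes to at most $\mathcal E$. Hence $v\le M\mathcal E$ at one of these nodes, and the identity above implies

$$\mu h\sum_{-\kappa\le\xi<0}\varphi(w_\mu(\xi))\le M\mathcal E,\qquad v\le M\mathcal E\ \text{ on }[-\kappa,0]. \tag{31}$$

On $[-\kappa,0]$ we have $Cs^*\ge0$, so (7) gives $\Delta_1w^*\le M$. Together with $w^*(0)=0$ and $w^*(h)\ge0$, this yields $w^*(\xi)\le M\xi^2$ there. Thus $w_\mu(\xi)\le M_1^2(\sqrt{\mathcal E}+|\xi|)^2$ for some $M_1\ge1$. With $t_0=M_1(\sqrt{\mathcal E}+h)$, (31) gives

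$$\mu\int_{t_0}^{t_0+\kappa/2}\varphi(t^2)\,dt\le M\mathcal E .$$

If $t_0\le\ell_\mu$, the left side is at least $\kappa\ell_\mu^2/2$, by monotonicity and (3). If $t_0>\ell_\mu$, then (30) is immediate.

On the circle, Lemma 2 supplies A4. The mean of $w^*$ equals that of $g-Cx^0$, which is at least $\gamma$. Being Lipschitz, $w^*$ is positive on an interval of length $1/M$. Take for $\xi_0$ the first zero to the right of this interval. ∎

Where Theorems 3 and 5 both apply, $\|x^*-x_\mu\|_\infty+h^2$ is comparable to $\ell_\mu^2+h^2$. For $\varphi(t)=t^{-\nu}$, (3) gives the following orders.

| Barrier exponent | $0<\nu<1/2$ | $\nu=1/2$ | $\nu>1/2$ |
|---|---|---|---|
| Order of $\ell_\mu^2$ | $\mu$ | $\mu\ln(1/\mu)$ | $\mu^{2/(2\nu+1)}$ |

For these problems, convergence is of first order on fine meshes if and only if $\int_0^1\varphi(t^2)\,dt<\infty$.

**Example 1.** We show that the two theorems can apply together. In (29) on the circle take $r=g=1$ and $f=F(1+4\pi^2)\sin(2\pi\xi)/(2\pi)$ with $1<F\le2$. A3 holds with a constant $x^0$.

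We have $CA^{-1}f=F\cos2\pi\xi+\mathcal O(h)$, so the constraint is active for small $h$. By (8), $0\le A^{-1}f-x^*\le M(F-1+h)$. Both vectors have bounded second differences, and therefore

$$w^*=1-\cos2\pi\xi+\mathcal O\big((F-1+h)^{1/2}\big).$$

Since $k=F(1+4\pi^2)\cos2\pi\xi-1+\mathcal O(h)$, A5 holds for $F$ close to $1$ and all small $h$. Regarding these data as functions on the $d$-dimensional torus shows that the exponent in (24) is sharp in every dimension.

**Example 2.** Some non-degeneracy is necessary. In (29) on the circle take $r=1$, $f=0$ and $\varphi(t)=1/t$. Let $g\ge0$ be smooth and vanish on an interval $I$, but not identically. Then A3 holds for small $h$, and $x^*=0$.

In the notation of the last proof, summing $Au=\mu/w_\mu$ over the circle gives $\mathcal E\ge\mu h\sum_I1/v$. Since $h\sum_Iv\le\mathcal E$, the Cauchy–Schwarz inequality gives $\mathcal E\ge|I|\sqrt\mu/2$ for small $h$.

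**Example 3.** Test 2 of [11] is posed on the unit square, with $L_1=\partial_1+\partial_2$, $L=-\Delta+L_1$, $g=1$ and a polynomial $f\ge0$. The function $\psi=\min_i\xi_i(1-\xi_i)$ satisfies $A\psi\ge1$ and $|C\psi|\le2$. Thus A3 holds with $x^0=-\psi/3$ and $\gamma=1/3$, and $x^*\le\|f\|_\infty\psi$. Theorem 1 gives the rate $1/2$ uniformly in $h$.

As $k^0=L_1f$ is a non-zero polynomial, Theorem 4 improves this exponent provided A4 holds, which we have not verified for this test. The first-order rate measured in [11] does not conflict with Theorem 5, because a Dirichlet problem need not have an inactive region preceding its active set. Theorem 5 does show that this rate fails for derivative constraints in general.

## 6 Conclusions

Under A3–A5, the interior penalty method with the logarithmic barrier has error $\mathcal O(\mu^{2/3}+h^2+\tau)$ for problems with derivative constraints, and the exponent $2/3$ cannot be improved. For one constraint, equation (3) gives the sharp rate for every convex barrier. The proof replaces regularity of the free boundary by the occupation estimate of Theorem 2. Assumption A4 has been proved here only for periodic problems with constant coefficients. Variable or degenerate diffusion coefficients are not covered.
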